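\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hm}{\mathsf{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Low-cost capacity of dirty multiple access channels: Abelian embeddings and iterated logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a dirty multiple access channel, each of $K$ transmitters knows its own state sequence non-causally and may alter a fraction $\tau$ of its letters. The altered sequences enter an arbitrary discrete memoryless multiple access channel. For i.i.d.\ states with full joint support, we determine the order of the capacity region as $\tau\to0$. The largest rate of each user, if nonzero, has order $\tau$ or $\tau\log\cdots\log(1/\tau)$. The number of logarithms is computed from the Abelian embeddings of the channel, and every number from $1$ to $K$ occurs. Cosets of Abelian group codes attain all the logarithmic orders. For two users we find the leading term of the entire capacity region, and coset codes over prime fields attain it. We also prove a second-order converse for two users with equal costs, when the channel has a nontrivial embedding and its output determines no nonconstant function of a single input. Within this class, Abelian group codes meet the converse for binary-input channels, integer adders and Latin squares. All these converses hold for arbitrary codes.
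\end{abstract}

\section{Introduction}
\label{Sec:Intro}
Codes with algebraic structure can outperform independent random codebooks in multi-terminal problems. K\"orner and Marton \cite{KM} discovered this in source coding. Philosof and Zamir \cite{PZ} found the same effect in the binary doubly dirty multiple access channel (MAC) $Y=X_1\oplus S_1\oplus X_2\oplus S_2$, where transmitter $j$ knows $S_j$ and has Hamming cost at most $\tau$. Linear codes achieve its sum capacity $h_b(\tau)$. The two-user extension of Gel'fand--Pinsker coding \cite{GP,Jafar} achieves only $O(\tau)$, so the ratio of the two rates is unbounded at low cost.

Padakandla and Pradhan \cite{PP} extended the linear scheme to arbitrary MACs with distributed states, using first finite fields and then Abelian groups. They exhibited gains on non-additive channels, and they anticipated that a general rate region would draw on all algebraic structures. Their results are inner bounds, which leaves two questions. On which channels is a large gain possible? Can any other structure, or any code at all, do substantially better than Abelian groups?

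In this article we answer both questions at low cost for the \emph{dirty MAC}. In this model the words $V_j=X_j\oplus S_j$ pass through an arbitrary MAC $W$, the cost is Hamming weight, and the states have full joint support. The model is mentioned in \cite{PP} as one where linear codes may be suboptimal, and it contains the binary, quaternary and OR examples of that paper. The answers depend only on the identities of the form
\[
\sigma_1(V_1)+\cdots+\sigma_K(V_K)=\text{a function of }Y
\]
that the channel satisfies in Abelian groups. Following Bhangale, Khot and Minzer \cite{BKM}, we call these \emph{embeddings}. We present the results in three stages.

The first stage, in section \ref{Sec:Order}, concerns any number of users. A user who takes part in an embedding has largest rate $\Theta(\tau\log\frac1\tau)$. Such users can describe a short segment of their states to the receiver, which may create new embeddings on that segment. A user who first appears in one of these has largest rate $\Theta(\tau\log\log\frac1\tau)$. Every further round adds one logarithm, and a user who is never reached has rate $O(\tau)$. In particular, the sum capacity per unit cost \cite{Verdu} is infinite if and only if a nontrivial embedding exists. We also obtain an exact criterion for an unbounded gain over unstructured codes.

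The second stage, in section \ref{Sec:First}, gives the capacity region of every two-user dirty MAC to within $O(\tau\log\log\frac1\tau)$. Coset codes over prime fields achieve its leading term.

The third stage, in section \ref{Sec:Second}, concerns the term of order $\tau$ for two users with equal costs. Here general Abelian groups enter. For example, let $Y=V_1V_2$ be multiplication in a finite group $G$, and put $q=|G/[G,G]|$. The sum capacity is $h_b(\tau)+\tau\log(q-1)+o(\tau)$ if $q\geq2$, and is $O(\tau)$ if $q=1$. For $q\geq 2$, no code improves by more than $o(\tau)$ on a group code over the largest Abelian quotient.

Earlier work on discrete channels of this kind is mostly about achievability. Heidari, Shirani and Pradhan \cite{HSP} obtained further rate regions from quasi-group codes, and Sahebi and Pradhan studied Abelian \cite{SPab} and non-Abelian \cite{SPnonab} group codes. Zamir \cite{Zamir} proposed a non-additive channel on which structure appears not to help. Converses are known for additive models \cite{PZ,PZEK,YLSP}. We know of no previous matching converse for a general transition law $W$.

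Our main analytic tool is closest to work on constraint satisfaction. Embeddings, and a notion of degree relative to an embedding, are due to \cite{BKM}. Exchanging coordinates between copies of a function underlies the swap norm of Bhangale, Khot, Liu and Minzer \cite{BKLM6}. The same authors proved that, in the absence of embeddings, only low-degree functions have significant $k$-wise correlation \cite{BKLM7}. Their bounds are of tower type, whereas a coding converse must control events of exponentially small probability. We use the independence of the transmitters to prove an exponential estimate directly (Proposition \ref{Prop:Decay}). Noise operators have been used for converses in \cite{LvHV}, and Lemma \ref{Lem:Edit}(i) is related to the continuity estimates of \cite{PW}.

\section{Preliminaries: Notation and Noise Operators}
\label{Sec:Prelim}
\subsection{Notation}
\begin{itemize}
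\item Logarithms are natural. We write $L=L_1=\log(1/\tau)$ and $L_{k+1}=\log L_k$.
\item $h_b$ is the binary entropy function, and $\psi_q(\tau)=h_b(\tau)+\tau\log(q-1)$ for $q\geq2$.
\item $[K]=\{1,\ldots,K\}$, and $v_J=(v_j:j\in J)$.
\item The positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the channel, the state law and the fixed ratios of the costs.
\item The cost $\tau$ is sufficiently small unless a range is given. It is held fixed while the block length $n$ tends to infinity.
\end{itemize}

\subsection{Noise operators and edit densities}
Let $P=P_1\times\cdots\times P_n$ be a law on $\V^n$ with $P_i(a)\geq\alpha>0$ for all $i,a$. Norms and inner products of real functions refer to $P$. Given a partition of $\V$ into cells, let $\Pi_i$ be conditional expectation under $P_i$ given the cell, and put
\[
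N_\epsilon=\bigotimes_{i=1}^n\big((1-\epsilon)\Id+\epsilon\Pi_i\big),\qquad 0\leq\epsilon\leq1 .
\]
This is a self-adjoint Markov operator. Expanding $\bigotimes_i(\Pi_i+(\Id-\Pi_i))$ gives an orthogonal decomposition $f=\sum_rf^{=r}$ with $N_\epsilon f^{=r}=(1-\epsilon)^rf^{=r}$. We call $r$ the \emph{degree}, and write $f^{\leq d}$ and $f^{>d}$ for the partial sums. For the partition with a single cell we write $T_\epsilon$ in place of $N_\epsilon$ and speak of \emph{ordinary degree}.

Let $S^n\sim P$, let $e:\V^n\to\V^n$ change at most $w$ letters of every word, and let $\G\subseteq\V^n$. We call
\[
f(v)=\Pr\{S^n\in\G,\ e(S^n)=v\}/P(v)
\]
an \emph{edit density} of radius $w$ with domain $\G$. It satisfies $f\geq0$ and $\|f\|_1\leq1$.

\begin{lemma}
\label{Lem:Edit}
Let $f$ be an edit density of radius $w=\tau n$ with domain $\G$, where $0<\tau\leq\frac12$. Then
\begin{enumerate}
\item[(i)] $T_\epsilon f\leq(\alpha\epsilon)^{-w}$ for $0<\epsilon\leq1$;
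\item[(ii)] $f\leq(C/\tau)^{w}\,T_\tau1_{\G}\leq(C/\tau)^w$, with $C=e^2/\alpha$;
\item[(iii)] for ordinary degree, $\log\|f^{\leq d}\|_2\leq b(d):=w\log\big(e(1+d/w)/\alpha\big)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $k_\epsilon(x|v)$ be the kernel of $T_\epsilon$. Each of its $n$ factors lies in $[\alpha\epsilon,1]$. By reversibility,
\[
T_\epsilon f(x)=\sum_{s\in\G}\frac{P(s)k_\epsilon(x|e(s))}{P(x)}\leq(\alpha\epsilon)^{-w}\sum_s\frac{P(s)k_\epsilon(x|s)}{P(x)}=(\alpha\epsilon)^{-w}.
\]
If $s$ and $v$ differ in at most $w$ places, comparing factors gives $P(s)/P(v)\leq(1-\tau)^{-n}(\alpha\tau)^{-w}k_\tau(s|v)$. Summing over $s\in\G$ with $e(s)=v$ proves (ii). For (iii), use $\|f^{\leq d}\|_2\leq(1-\epsilon)^{-d}\|T_\epsilon f\|_2$ and (i) with $\epsilon=w/(w+d)$.
\end{IEEEproof}

\section{Dirty MAC: Definitions and Rates Achievable Using Unstructured Codes}
\label{Sec:Model}
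\subsection{Definitions: channel, code and capacity}
A \emph{dirty MAC} consists of finite alphabets $\V_1,\ldots,\V_K,\Y$, a channel $W(y|v_1,\ldots,v_K)$, and a state law $P_S$ that is positive on all of $\V_1\times\cdots\times\V_K$. We discard output letters that never occur, and we distinguish one letter $0$ in each $\V_j$. The states are i.i.d.\ in time and may be correlated across users.

\begin{definition}
In a code of length $n$, encoder $j$ maps its message $m_j\in[M_j]$ and its state sequence $S_j^n$ to a word $V_j^n$. Its cost is the expected fraction of times at which $V_{ji}\neq S_{ji}$. The messages are uniform and independent of each other and of the states. The decoder observes the output of $n$ memoryless uses of $W$ and estimates all messages. A rate tuple belongs to $\mathbb C(\tau_1,\ldots,\tau_K)$ if, for every $\eta>0$ and all large $n$, there is a code with rates at least $R_j-\eta$, costs at most $\tau_j+\eta$, and average error probability at most $\eta$.
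\end{definition}

Writing $V_j=X_j\oplus S_j$ for any group law on $\V_j$ recovers the formulation in \cite{PP} with Hamming cost on $X_j$. That group law need not be related to $W$.

\subsection{Embeddings and depth}
\begin{definition}
\label{Def:Embedding}
Let $J\subseteq[K]$. An \emph{embedding given $J$} is a family of maps $\sigma_j:\V_j\to G$, $j\notin J$, into an Abelian group, such that $\sigma_j(0)=0$ and $\sum_{j\notin J}\sigma_j(v_j)$ is a function of $(y,v_J)$ on $\{(v,y):W(y|v)>0\}$. It is \emph{nontrivial} if some $\sigma_j$ is nonconstant. Two letters of user $j$ are \emph{equivalent given $J$} if no such embedding separates them. User $j$ is \emph{active given $J$} if it has inequivalent letters. We omit ``given $J$'' when $J=\emptyset$.
\end{definition}

\begin{definition}
Put $J_0=\emptyset$ and $J_{k+1}=J_k\cup\{j\notin J_k:j\text{ is active given }J_k\}$. The \emph{depth} of user $j$ is the least $k$ with $j\in J_k$, or $\infty$ if there is none. User $j$ is \emph{exposed} if some nonconstant function of $V_j$ is a function of $Y$.
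\end{definition}

An exposed user is active. All these notions depend only on the support of $W$, and they can be computed as follows. Call $v,v'$ \emph{confusable given $J$} if $v_J=v'_J$ and they have a common possible output. In the free Abelian group on symbols $[j,a]$, with $j\notin J$ and $a\in\V_j$, write $[v]=\sum_{j\notin J}[j,v_j]$. Take the quotient by all differences $[v]-[v']$ of confusable pairs. The maps $\sigma_j(a)=[j,a]-[j,0]$ into this quotient form the \emph{universal embedding}, and every embedding is a homomorphic image of it. Hence $a$ and $a'$ are equivalent given $J$ exactly when
\begin{equation}
\label{Eq:Relation}
[j,a]+\sum_{t=1}^s[v'^{\,t}]=[j,a']+\sum_{t=1}^s[v^t]
\end{equation}
in the free group, for some list of confusable pairs $(v^t,v'^{\,t})$. Finitely generated Abelian groups are residually finite, so some embedding into a \emph{finite} group separates all inequivalent letters.

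\subsection{Sum rate achievable using unstructured codes}
Let $R_{\rm u}(\tau)$ be the supremum of $I(U;Y)-I(U;S)$, where $U=(U_1,\ldots,U_K)$, over test channels $P_S(s)\prod_jp(u_j,v_j|s_j)$, with time sharing and average cost at most $\tau$ for each user. This is the sum-rate bound of the Gel'fand--Pinsker region in \cite{Jafar,PZ,PP}.

\begin{prop}
\label{Prop:Unstructured}
If no user is exposed, then $R_{\rm u}(\tau)=O(\tau)$.
\end{prop}
\begin{IEEEproof}
We use the following result of Ahlswede and G\'acs \cite{AG}. If $A,B$ take finitely many values and no nonconstant function of $A$ is a function of $B$, then for some $c>0$ every Markov chain $U-A-B$ satisfies $I(U;B)\leq(1-c)I(U;A)$.

Let $Y_0\sim Q$ be the output of $W$ when its input is $S$. For each $j$,
\[
I(U;S)-I(U;Y_0)=I(U;S|Y_0)\geq I(U_j;S|Y_0)=I(U_j;S_j)-I(U_j;Y_0)\geq cI(U_j;S_j).
\]
Since $I(U;S)\leq\sum_jI(U_j;S_j)$, we get $I(U;Y_0)\leq(1-c')I(U;S)$ with $c'=c/K$.

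The function $D(\cdot\|Q)$ is Lipschitz near $Q$, bounded away from zero elsewhere, and uniformly continuous. Therefore
\[
D(r'\|Q)\leq(1+c')D(r\|Q)+C\|r-r'\|_1
\]
for all laws $r,r'$. Apply this to the laws of $Y_0$ and $Y$ given $U$, and average. The result is $I(U;Y)\leq I(U;S)+2C\sum_j\Pr\{V_j\neq S_j\}$. This bound is linear in the costs, so it survives time sharing.
\end{IEEEproof}

\section{Coset Codes and Arbitrary Codes}
\label{Sec:Tools}
\subsection{A coset coding scheme}
\label{Sub:Scheme}
Our achievability proofs use the coset codes of \cite{PZ,PP} in parity-check form. The following covering lemma is a version of the group covering bound in \cite{PP,SPab}. We include its short proof.

\begin{lemma}
\label{Lem:Cover}
Let $\mathfrak r$ be $\mathbb Z_m$ or a finite field, let $G$ be a finite $\mathfrak r$-module, and let $\sigma:\V\to G$. Suppose $(S,V)$ satisfies $\Pr\{V\neq S\}\leq\tau$ and
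\begin{equation}
\label{Eq:Cover}
\rho\log[G:F]<H(\sigma(V)+F\,|\,S)\quad\text{for every proper submodule }F .
\end{equation}
Put $\ell=\lfloor\rho n\rfloor$. Let $\Hm\in\mathfrak r^{\ell\times n}$ and $B\in G^\ell$ be uniform, and independent of each other and of the i.i.d.\ sequence $S^n$. With probability tending to one, some $v^n$ within distance $\tau n+o(n)$ of $S^n$ satisfies $\Hm\sigma(v^n)=B$.
\end{lemma}
\begin{IEEEproof}
Condition on a typical $s^n$. Let $V^n$ be uniform on a conditional type class approximating $p_{V|S}$, let $X=\sigma(V^n)$, and let $X'$ be an independent copy of $X$. The variable $Z=|G|^\ell\Pr\{\Hm X=B\,|\,\Hm,B\}$ has mean one. If the entries of $X-X'$ generate $F$, then $\Hm(X-X')$ is uniform on $F^\ell$. Hence
\[
\E Z^2=|G|^\ell\Pr\{\Hm(X-X')=0\}\leq1+\sum_{F\neq G}[G:F]^\ell\Pr\{X-X'\in F^n\}.
\]
The reduction of $X$ modulo $F$ is uniform on a conditional type class of size $e^{nH(\sigma(V)+F|S)+o(n)}$. Thus $\E Z^2\to1$, and so $\Pr\{Z=0\}\to0$.
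\end{IEEEproof}

Consider an embedding into $G$, and let $G_j$ be the submodule generated by $\sigma_j(\V_j)$. All terminals share one matrix $\Hm$ and independent uniform dithers $B_j\in G_j^\ell$. Encoder $j$ represents its message by $m_j\in G_j^\ell$ and alters its state so that $\Hm\sigma_j(V_j^n)=B_j+m_j$. If this is impossible within its budget, it makes no change. The decoder computes $\sum_j\sigma_j(V_j^n)$ from its output, and thereby $\sum_jm_j$. We use the scheme either with a single nonzero message, or with messages occupying disjoint rows. The cost bound holds for every realization, so the shared randomness can be fixed.

\subsection{The probability of correct decoding}
\label{Sub:Reductions}
We make two reductions in all the converses of Theorems \ref{Thm:Order}--\ref{Thm:Second}.

First, \emph{we may assume that encoder $j$ always changes at most $\tau_jn$ letters.} A fixed code with small error, used on independent blocks, defines a memoryless MAC from messages to decisions. By Fano's inequality and the MAC coding theorem, a random outer code with uniform inputs achieves almost the same rates. By the law of large numbers, its cost exceeds $\tau_j+\tau_j^2$ with vanishing probability, and in that event the encoder can make no change. Replacing $\tau_j$ by $\tau_j+\tau_j^2$ affects none of the asymptotic bounds below.

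Second, \emph{we may assume that all state letters $S_{ji}$ are independent, with laws drawn from a fixed finite family and probabilities at least $\alpha>0$.} To see this, consider the kernel that independently replaces each component of $u\in\prod_j\V_j$ by a uniform letter with a small fixed probability. It is close to the identity and $P_S$ is positive, so $P_S$ is the image of some probability law under it. Generate the states in this way, and condition on a sequence $u^n$ for which the probability of correct decoding is at least its average.

For the rest of each converse, expectations are taken with $Y^n$ the output for the \emph{unaltered} states. Denote its law by $Q$, and put
\[
\Lambda_h(g_1,\ldots,g_K)=\E\Big[h(Y^n)\prod_jg_j(S_j^n)\Big].
\]
For $0\leq h\leq1$ we have $|\Lambda_h|\leq\prod_j\|g_j\|_1$. Let $h_m$ be the indicator of the decoding set of the message tuple $m$, and let $f_j=f_{j,m_j}$ be the edit density of encoder $j$ with full domain. The probability $P_c$ of correct decoding is the average of $\Lambda_{h_m}(f_1,\ldots,f_K)$ over $m$.

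The next estimate says that the receiver is insensitive to high-degree variation among equivalent letters. It is proved in Appendix \ref{App:Decay}.

\begin{prop}
\label{Prop:Decay}
Fix $J\subset[K]$ and $j\notin J$, and measure degree for user $j$ by its partition into equivalence classes given $J$. Let $0\leq h\leq1$. Let $g_l$ be an edit density of radius $w$ for $l\in J$, and any real function for $l\notin J$. Then for all $n$ and all $d\geq1$,
\[
\big|\Lambda_h(g_1,\ldots,g_j^{>d},\ldots,g_K)\big|\leq Ce^{Cw-cd}\prod_{l\notin J}\|g_l\|_2 .
\]
\end{prop}

\section{Stage I: The Order of the Capacity Region}
\label{Sec:Order}
Let $C_j(\tau)$ be the largest rate of user $j$ in $\mathbb C(\tau,\ldots,\tau)$. By time sharing, this region lies between the boxes $\prod_j[0,C_j(\tau)/K]$ and $\prod_j[0,C_j(\tau)]$.

\begin{thm}
\label{Thm:Order}
For every dirty MAC and every user $j$, as $\tau\to0$,
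\[
C_j(\tau)=\begin{cases}
\Theta(\tau L_k)&\text{if $j$ has depth }k<\infty,\\
\Theta(\tau)&\text{if $j$ has infinite depth and $W$ depends on }v_j,\\
0&\text{if $W$ does not depend on }v_j.
\end{cases}
\]
\end{thm}

The converse alternates between two estimates. Proposition \ref{Prop:Decay} shows that only degrees up to a multiple of the logarithm of the norms matter. Lemma \ref{Lem:Edit}(iii) shows that discarding the higher degrees makes the norms much smaller. Each round produces one more logarithm.

\begin{IEEEproof}
\emph{Achievability.} Suppose $j$ has depth one. Choose an embedding into a finite group with $\sigma_j$ nonconstant. For every user take the test channel that replaces $S_l$ by a uniform letter with probability $\tau$. If $F$ is a proper subgroup of $G_l$, then $\sigma_l+F$ is nonconstant, so the entropy in (\ref{Eq:Cover}) is at least $h_b(\tau/|\V_l|)$. The scheme of section \ref{Sub:Scheme}, with $\rho=c\tau L$ and a message for user $j$ only, gives $C_j(\tau)\geq c\tau L$.

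Now let $j$ have depth $k+1$, and assume the lower bound for all users in $J_k$. Use a first phase of length $\beta n$, where $\beta=c_1\tau L_k$. In this phase the users in $J_k$ make no changes. The other users apply the scheme for an embedding given $J_k$ with $\sigma_j$ nonconstant, at cost $\tau'=\tau/(2\beta)$ per letter.

In the second phase all users spend $\tau/2$ per letter, and the users in $J_k$ take turns sending their first-phase states. By induction each can send $c\tau L_kn$ nats, which suffices if $c_1$ is small. These descriptions are independent of the second-phase states, and shared random shifts make them uniform. The decoder then knows $V_{J_k}$ in the first phase and can decode user $j$. The rate is at least
\[
c\beta\tau'\log(1/\tau')=\tfrac c2\,\tau\log(2c_1L_k)\geq c'\tau L_{k+1}.
\]

If $W$ depends on $v_j$, the users can dictate the input in $\tau n$ positions, which gives $C_j(\tau)\geq c\tau$. Otherwise the output is independent of message $j$.

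\emph{Converse.} Put $w=\tau n$, $d_0=n$ and $d_{k+1}=C_0\,b(d_k)$, where $b$ is as in Lemma \ref{Lem:Edit} and $C_0$ is a large constant. All degrees in this proof are ordinary degrees. For $D\in[0,\infty]^K$ let
\[
\Lambda(D)=\Lambda_{h_m}(f_1^{\leq D_1},\ldots,f_K^{\leq D_K}).
\]
Call $D$ \emph{$k$-admissible} if $D_l=\infty$ for all $l\in J_k$. Let $D^{(k)}$ be obtained from $D$ by replacing $D_l$ with $\min\{D_l,d_k\}$ for every $l\notin J_k$. We claim that, for each fixed $k$,
\begin{equation}
\label{Eq:Claim}
\Lambda(D)-\Lambda(D^{(k)})\to0\quad(n\to\infty),
\end{equation}
uniformly over codes, messages and $k$-admissible $D$.

The case $k=0$ is trivial. Suppose (\ref{Eq:Claim}) holds for $k$. Let $D$ be $(k+1)$-admissible, and put $D'=D^{(k+1)}$. Both $D$ and $D'$ are $k$-admissible, so it is enough to compare $\Lambda(D^{(k)})$ with $\Lambda(D'^{(k)})$.

In these two expressions the users in $J_k$ contribute edit densities, and every other function has $L^2$ norm at most $e^{b(d_k)}$. The functions differ only for users $l\notin J_{k+1}$, and only in degrees above $d_{k+1}$. All letters of such a user are equivalent given $J_k$, so the degree in Proposition \ref{Prop:Decay}, applied with $J=J_k$, is ordinary degree. Changing one function at a time bounds the difference by
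\[
KC\exp\{Cw+Kb(d_k)-cd_{k+1}\}.
\]
Since $b\geq w$, this is at most $KCe^{-w}$ when $C_0$ is large. This proves (\ref{Eq:Claim}).

Let $j\notin J_k$. The vector $(\infty,\ldots,\infty)$ and the vector obtained from it by setting $D_j=d_k$ have the same $D^{(k)}$. Therefore
\[
\Lambda_{h_m}(f_1,\ldots,f_K)=\ip{f_j^{\leq d_k}}{\Phi_m}+o(1),\qquad
\Phi_m=\E\Big[h_m(Y^n)\prod_{l\neq j}f_l(S_l^n)\,\Big|\,S_j^n\Big].
\]
We have $0\leq\Phi_m\leq1$. Since decoding sets are disjoint, $\sum_{m_j}\E\Phi_m\leq1$ whenever the other messages are fixed. The Cauchy--Schwarz and Jensen inequalities give
\[
P_c\leq e^{b(d_k)}M_j^{-1/2}+o(1).
\]

Write $x_k=d_k/w$, which does not depend on $n$. We have shown that $C_j(\tau)=O(\tau x_{k+1})$ whenever $j\notin J_k$, with a constant independent of $k$, where
\[
x_0=1/\tau,\qquad x_{k+1}=C_0\log\big(e(1+x_k)/\alpha\big).
\]
For fixed $k\geq1$, induction gives $x_k=O(L_k)$. This proves the bound for finite depth. Also $x_{k+1}\leq x_k/2+C$, so $x_k\leq2C+1$ for all sufficiently large $k$. A user of infinite depth lies outside every $J_k$, and hence has rate $O(\tau)$.
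\end{IEEEproof}

\begin{cor}
\label{Cor:Gain}
Suppose $W$ depends on its input. If $W$ has a nontrivial embedding and no user is exposed, the ratio of the sum capacity to $R_{\rm u}(\tau)$ is $\Theta(\log\frac1\tau)$. In every other case the ratio stays bounded as $\tau\to0$.
\end{cor}
\begin{IEEEproof}
Time sharing gives $R_{\rm u}(\tau)\geq c\tau$. With Theorem \ref{Thm:Order} and Proposition \ref{Prop:Unstructured}, this settles the cases in which no user is exposed. If a nonconstant $\phi(V_j)$ is a function of $Y$, the choice $U_j=\phi(V_j)$ gives $R_{\rm u}(\tau)\geq h_b(\tau)$. The sum capacity is always $O(\tau L)$.
\end{IEEEproof}

\begin{example}
For $Y=V_1\vee V_2$, the inputs $01$, $11$ and $10$ are pairwise confusable, so every embedding is trivial. The sum capacity is $\Theta(\tau)$. Codes over $\mathbb F_3$ were proposed for this channel in \cite[Example 3]{PP}. At low Hamming cost, neither they nor any other codes gain more than a constant factor over unstructured codes.
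\end{example}

\begin{example}
\label{Ex:Group}
Let $Y=V_1V_2$ in a finite group $G$, with the identity as distinguished letter. The equation $\sigma_1(a)+\sigma_2(b)=\zeta(ab)$ forces $\sigma_1=\sigma_2=\zeta$ to be a homomorphism. The universal embedding is therefore $G\to G/[G,G]$. The sum capacity is $\Theta(\tau L)$ for the symmetric group on five points, and $\Theta(\tau)$ for the alternating group on five points.
\end{example}

\begin{example}
Let $V_j=(A_j,B_j)$, with both entries in the alternating group on five points, and let
\[
Y=(A_1,\ B_1A_2,\ B_2A_3,\ \ldots,\ B_{K-1}A_K).
\]
Given $J=[k]$, user $k+1$ is active, because $A_{k+1}$ is a function of $(Y,V_J)$. For $j\geq k+2$, vary $(B_{j-1},A_j)$ and hold everything else fixed. Example \ref{Ex:Group} shows that an embedding given $J$ depends on neither of these entries. It does not depend on $B_K$ either. Thus $J_k=[k]$, and $C_j(\tau)=\Theta(\tau L_j)$ for every $j\in[K]$.
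\end{example}

\section{Stage II: The Two-User Capacity Region to First Order}
\label{Sec:First}
\begin{definition}
For $K=2$ and $t_1,t_2>0$, let $\mathcal R(t_1,t_2)$ be the set of $(r_1,r_2)\in[0,t_1]\times[0,t_2]$ such that, for $j=1,2$,
\[
r_j=0\ \text{ if user $j$ is not active},\qquad r_1+r_2\leq t_{3-j}\ \text{ if user $j$ is not exposed}.
\]
\end{definition}

\begin{thm}
\label{Thm:First}
For every two-user dirty MAC and fixed $t_1,t_2>0$, the Hausdorff distance between $\mathbb C(t_1\tau,t_2\tau)$ and $\tau L\cdot\mathcal R(t_1,t_2)$ is $O(\tau L_2)$. Coset codes over prime fields, with time sharing, achieve every point of the latter set to within $O(\tau)$.
\end{thm}

The sum-rate bound rests on the following fact, proved in Appendix \ref{App:Factor}.

\begin{lemma}
\label{Lem:Factor}
There is $c_0\in(0,\frac12]$ with the following property. Suppose user $j$ is not exposed, and let $0<\eta\leq1$, $p=1+\eta$ and $\epsilon=c_0\eta$. For every real $h$ on $\Y^n$ there is $u$ with
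\[
\E[h(Y^n)\,|\,S_j^n]=T_\epsilon u,\qquad\|u\|_p\leq\|h\|_p ,
\]
where the last norm refers to $Q$.
\end{lemma}

By Lemma \ref{Lem:Edit}(i), an edit density $f_j$ of radius $w$ of such a user therefore satisfies
\begin{equation}
\label{Eq:OneUser}
\E[h(Y^n)f_j(S_j^n)]=\ip{T_\epsilon f_j}{u}\leq(C/\eta)^w\|h\|_p .
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{Thm:First}]
\emph{Converse.} Put $\tau_j=t_j\tau$. By Lemma \ref{Lem:Edit}(ii), replacing $f_j$ by $1$ costs a factor of at most $(C/\tau_j)^{\tau_jn}$. Hence $P_c\leq(C/\tau_j)^{\tau_jn}/M_j$, and $R_j\leq t_j\tau L+O(\tau)$. If user $j$ is not active, Theorem \ref{Thm:Order} gives $R_j=O(\tau L_2)$.

Suppose user $2$ is not exposed. Replace $f_1$ by $1$ and apply (\ref{Eq:OneUser}) with $\eta=1/L$. Since $\sum_m\|h_m\|_p^p\leq1$, Jensen's inequality gives
\[
P_c\leq(C/\tau_1)^{\tau_1n}(CL)^{\tau_2n}(M_1M_2)^{-1/p}.
\]
Thus $R_1+R_2\leq t_1\tau L+O(\tau L_2)$. The other sum constraint is symmetric.

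\emph{Achievability.} An embedding into $\mathbb F_p$ has only $F=0$ to check in (\ref{Eq:Cover}). If $\sigma_j$ is nonconstant, a test channel that changes its value with probability $\tau_j$ makes that entropy at least $h_b(\tau_j)$. An exposed user has an embedding into $\mathbb F_2$ in which the other map is zero. It therefore achieves $h_b(\tau_j)$ while the other user makes no changes. Note that $\frac12h_b(2r\tau)\geq r\tau L-O(\tau)$, uniformly for bounded $r$. If every active user is exposed, giving half of the block to each user achieves the region.

Otherwise, say that user $1$ is active and not exposed. Take an embedding into a finite group with $G_1\neq0$. The coset $\sigma_2(V_2)+G_1$ is a function of $Y$. Subtracting a fixed representative of this coset from $\sigma_2$, with $0$ representing $G_1$, gives an embedding into $G_1$. Compose it with a surjection $G_1\to\mathbb F_p$. The first map remains nonconstant. The second is nonconstant too, since user $1$ is not exposed. With messages in disjoint rows, this embedding achieves every pair with $R_1+R_2\leq\min_jh_b(\tau_j)$.

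If user $2$ is not exposed, this is the required region. If it is exposed, the region is given by $r_1\leq t_1$ and $r_1+r_2\leq t_2$. In the first half of the block both users spend $2r_1\tau$ per letter to carry message $1$. In the second half user $2$ alone spends $2r_2\tau$ per letter to carry message $2$.
\end{IEEEproof}

\section{Stage III: The Second-Order Term and Abelian Group Codes}
\label{Sec:Second}
We now treat the two-user channels with an unbounded gain in Corollary \ref{Cor:Gain}. Let $(\sigma_1,\sigma_2)$ be the universal embedding, let $\Gamma$ be the group generated by its values, and put $q=\min_j|\sigma_j(\V_j)|$. If there is a nontrivial embedding and neither user is exposed, then $q\geq2$.

\begin{thm}
\label{Thm:Second}
Consider a two-user dirty MAC with a nontrivial embedding and no exposed user.
\begin{enumerate}
\item[(a)] As $\tau\to0$, every $(R_1,R_2)\in\mathbb C(\tau,\tau)$ satisfies
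\[
R_1+R_2\leq\psi_q(\tau)+O(\tau L_2^2/L_1).
\]
\item[(b)] Suppose that (i) both $\sigma_j$ map onto $\Gamma$, or (ii) there is an embedding into a finite field in which each map takes at least $q$ values. Then for $0<\tau\leq1-1/q$, cosets of Abelian group codes achieve every pair with $R_1+R_2\leq\psi_q(\tau)$.
\end{enumerate}
\end{thm}

Under either condition in (b), the capacity region is thus determined to within $o(\tau)$. Condition (ii) holds if $q=2$, by the construction in section \ref{Sec:First}, and in particular if one input is binary. It also holds if $\Gamma$ is torsion-free, by reduction modulo a large prime.

The converse must exclude two possible gains of order $\tau$. User $1$ might carry information in its choice among equivalent letters. User $2$ might spend some of its changes on an ordinary signal. The next two lemmas deal with these in turn. They are proved in Appendices \ref{App:Max} and \ref{App:Neg}.

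\begin{lemma}
\label{Lem:Max}
Let $N_\epsilon$ correspond to a partition into $q\geq2$ cells, and let $\tau\leq(\alpha\epsilon)^2$. There is a set $\G_1$, with probability tending to one as $n\to\infty$, such that every edit density $f$ of radius $\tau n$ with domain $\G_1$ satisfies
\[
\log\|N_\epsilon f\|_2^2\leq n\big(\psi_q(\tau)+C\tau^2/\epsilon\big).
\]
\end{lemma}

\begin{lemma}
\label{Lem:Neg}
Let $\eta,\delta\in(0,1]$, $p=1+\eta$ and $k\geq1$ satisfy $8k\tau\leq\eta(\alpha\delta)^{k+3}$. For $u\geq0$ not identically zero, put $\hat u=(T_\delta u^p)^{1/p}$. Then, pointwise,
\[
T_\tau T_\delta u\leq(T_\tau\hat u^{-k})^{-1/k}.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{Thm:Second}]
\emph{(a)} Assume $q=|\sigma_1(\V_1)|$. For user $1$, degree and $N_\epsilon$ refer to its $q$ equivalence classes. Set
\[
w=\tau n,\quad\eta=L^{-2},\quad p=1+\eta,\quad\epsilon=c_0\eta,\quad k=\lfloor L/(8L_2)\rfloor,\quad\delta=\frac{\epsilon-\tau}{1-\tau}.
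\]
Then $T_\epsilon=T_\tau T_\delta$. For small $\tau$ we have $\delta\geq\epsilon/2$ and $(\alpha\delta)^{k+3}\geq e^{-L/3}$, so both lemmas apply.

Restrict the domain of $f_1$ to $\G_1$, which changes $P_c$ by $o(1)$. Let $d=C_1wL$ with $C_1$ large. Since $(1-\epsilon)^{-2d}=e^{O(w/L)}$, Lemma \ref{Lem:Max} gives
\[
\|f_1^{\leq d}\|_2^2\leq e^{nR_0},\qquad R_0:=\psi_q(\tau)+C\tau/L\ \geq\ \tau L .
\]
Fix a message pair, and put $h=h_m$ and $g=\E[h(Y^n)|S_2^n]$. Let $f$ be any edit density of radius $w$ for user $2$. Both $f_1$ and $f$ are bounded by $(C/\tau)^w$, so Proposition \ref{Prop:Decay} with $J=\emptyset$ gives $\Lambda_h(f_1^{>d},f)=o(1)$. The function $\E[h(Y^n)f(S_2^n)|S_1^n]$ lies in $[0,1]$ and has mean $\ip fg$. By Cauchy--Schwarz,
\begin{equation}
\label{Eq:Small}
\Lambda_h(f_1,f)\leq\big(e^{nR_0}\ip fg\big)^{1/2}+o(1).
\end{equation}

Suppose $\log(M_1M_2)\geq np(R_0+2\gamma)$, with $\gamma>0$ to be chosen. By Markov's inequality, all but a vanishing fraction of message pairs satisfy $\|h\|_p\leq e^{-n(R_0+\gamma)}$. Fix such a pair with $h\neq0$. We show that its probability of correct decoding tends to zero.

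Write $g=T_\epsilon u$ by Lemma \ref{Lem:Factor}, and put $\hat u=(T_\delta|u|^p)^{1/p}$. Since $\|\hat u\|_p\leq\|h\|_p$, the set $\G_2=\{\hat u\leq n\|h\|_p\}$ has probability at least $1-1/n$. Restrict the domain of $f_2$ to $\G_2$. Where $g>0$, Lemmas \ref{Lem:Edit}(ii) and \ref{Lem:Neg} give
\begin{equation}
\label{Eq:Large}
f_2\leq(C/\tau)^w\,(n\|h\|_p)^k\,T_\tau\hat u^{-k}\leq(C/\tau)^w\big(n\|h\|_p/g\big)^k .
\end{equation}

Split $f_2=f'+f''$, where $f'$ is the part on $\{g\leq e^{-nR_0}/n\}$. Both parts are edit densities. By (\ref{Eq:Small}), $\Lambda_h(f_1,f')\leq n^{-1/2}+o(1)$. By (\ref{Eq:Large}), $\|f''\|_\infty\leq(C/\tau)^wn^{2k}e^{-k\gamma n}$. Applying (\ref{Eq:OneUser}) to user $1$ and using $nR_0\geq wL$, we get
\[
\Lambda_h(f_1,f'')\leq\|f''\|_\infty\,(CL^2)^we^{-nR_0}\leq n^{2k}\exp\{C\tau L_2n-k\gamma n\}.
\]
This tends to zero for $\gamma=2C\tau L_2/k=O(\tau L_2^2/L)$. Hence $R_1+R_2\leq p(R_0+2\gamma)$. Since $\eta R_0=O(\tau/L)$, part (a) follows.

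\emph{(b)} Use the test channel that, with probability $\tau$, changes the value of $\sigma_j$ to a uniformly chosen different value. Place the two messages in disjoint rows. In case (ii), take $\mathfrak r=G$ to be the field. Only $F=0$ occurs in (\ref{Eq:Cover}), and the entropy there is at least $\psi_q(\tau)$.

In case (i), $|\Gamma|=q$, and $\sigma_j(V_j)-\sigma_j(S_j)$ is independent of $S_j$. It is a mixture of a point mass at zero, with weight $x=1-\tau q/(q-1)$, and the uniform law. Its image in a quotient of order $r$ has the same form. Denote the entropy of that image by $\log r-D_r(x)$. Direct calculation gives
\[
D_r(0)=D_r'(0)=0,\qquad D_r''(x)=\frac{r-1}{(1-x)(1+(r-1)x)},\qquad D_r(1)=\log r .
\]
For $2\leq r\leq q$, the ratio $D_q''/D_r''$ is nonincreasing. Integrating twice, so is $D_q/D_r$, and hence $D_q(x)/\log q\geq D_r(x)/\log r$. Thus $F=0$ is the most restrictive constraint in (\ref{Eq:Cover}). It permits every sum rate $\rho\log q<\psi_q(\tau)$.
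\end{IEEEproof}

\begin{example}
For the integer adder $Y=V_1+V_2$ with inputs in $\{0,\ldots,m-1\}$, $m\geq2$, we have $\Gamma=\mathbb Z$ and $q=m$. The sum capacity is $\psi_m(\tau)+o(\tau)$ for every state law with full support.
\end{example}

A Latin square is \emph{isotopic} to a group if relabeling its rows, columns and symbols turns it into the multiplication table of the group.

\begin{cor}
\label{Cor:Latin}
Let $Y=V_1*V_2$ be given by a Latin square of order $m\geq2$. Then $|\Gamma|=q$. The sum capacity is $\psi_q(\tau)+o(\tau)$ if $q\geq2$, and $\Theta(\tau)$ if $q=1$.

For independent uniform states and $0<\tau\leq1-1/m$, the sum capacity is at most $\psi_m(\tau)$. Equality holds throughout this range if the square is isotopic to an Abelian group. Otherwise the inequality is strict for all small $\tau$.
\end{cor}
\begin{IEEEproof}
Every output is compatible with every value of either input, so no user is exposed. Write $\sigma_1(a)+\sigma_2(b)=\zeta(a*b)$ and $Z=\zeta(\Y)$. Every row and column contains all symbols, so $\sigma_1(a)+\sigma_2(\V_2)=Z=\sigma_1(\V_1)+\sigma_2(b)$ for all $a,b$. Hence $\sigma_1(\V_1)=\sigma_2(\V_2)=Z=Z+Z$, and $Z$ is the finite group $\Gamma$. Theorems \ref{Thm:Order} and \ref{Thm:Second} give the asymptotics. Also $q=m$ exactly when $\sigma_1,\sigma_2,\zeta$ are bijections, that is, when the square is isotopic to an Abelian group.

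For the outer bound we argue as in \cite{PZ}. With independent uniform states, the actual channel output satisfies
\[
H(Y^n|m_1,m_2)\geq H(V_1^n|m_1)\geq H(S_1^n)-H(S_1^n|V_1^n)\geq n\log m-n\psi_m(\tau)-o(n),
\]
where the last step is Fano's inequality applied letter by letter. Since $H(Y^n)\leq n\log m$, the bound follows. The remaining claims follow from Theorem \ref{Thm:Second}(b) and the asymptotics above.
\end{IEEEproof}

\section{Concluding Remarks}
For dirty MACs at low Hamming cost, Abelian embeddings determine the order of every user's rate. For two users, prime fields achieve the leading term of the capacity region, and under the conditions of Theorem \ref{Thm:Second} Abelian groups achieve the next term as well. To this precision, the further algebraic structures anticipated in \cite{PP} are not needed.

We have not determined the leading constants for $K\geq3$, nor whether Theorem \ref{Thm:Second}(a) is tight without the conditions in (b). Our theorems do not cover general state-dependent MACs in which the effect of a costly input is random. They also leave open whether non-Abelian codes help at moderate cost.

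\appendices
\section{An Upper Bound on High-Degree Contributions}
\label{App:Decay}
We prove Proposition \ref{Prop:Decay}. Put $I=[K]\setminus J$. A \emph{positive contraction} is a self-adjoint operator $A$ with $0\preceq A\preceq\Id$. For such an operator, $\|Az\|=\|z\|$ implies $Az=z$. Tensor products preserve the order $\preceq$ between positive operators.

\subsection{Doubling}
\begin{lemma}
\label{Lem:Double}
Let $A$ be a positive contraction on a finite-dimensional real Hilbert space $\mathcal H=\mathcal H_1\otimes\mathcal H_2$. Let $\Sigma$ exchange the two copies of $\mathcal H_1$ in $\mathcal H\otimes\mathcal H$, and put
\[
A'=\big((A\otimes A)\,\Sigma\,(A\otimes A)\big)^2 .
\]
Then $A'$ is a positive contraction, and the following hold.
\begin{enumerate}
\item[(i)] If $A'z=z$, then $z$ and $\Sigma z$ are fixed by both $A\otimes\Id$ and $\Id\otimes A$.
\item[(ii)] If $x=x_1\otimes x_2$ with $\|x_1\|,\|x_2\|\leq1$, then $\ip{x\otimes x}{A'(x\otimes x)}\geq\ip x{Ax}^8$.
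\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The operator $E=(A\otimes A)\Sigma(A\otimes A)$ is a self-adjoint contraction, and $A'=E^2$. If $A'z=z$, each successive factor of $E$ preserves the norm of the vector on which it acts. This gives (i). For (ii), regard $Ax$ as a matrix $Z$ in orthonormal bases of $\mathcal H_1$ and $\mathcal H_2$. Then
\[
\ip{x\otimes x}{E(x\otimes x)}=\operatorname{tr}\big((ZZ^{\mathsf T})^2\big)\geq\|Z\|_{\rm op}^4\geq\ip x{Ax}^4 .
\]
The left side is at most $\|E(x\otimes x)\|$. Squaring proves (ii).
\end{IEEEproof}

Fix a time $i$ and a value $z$ of $v_J$. Feed $(S_{I,i},z)$ to $W$, and define a positive contraction $A_{i,z}$ on functions of $S_{I,i}$ by
\[
A_{i,z}F=\E\big[\E[F(S_{I,i})|Y]\,\big|\,S_{I,i}\big].
\]
A fixed vector of $A_{i,z}$ is a function of $Y$. It therefore takes equal values on every confusable pair with $v_J=z$.

Think of $A_{i,z}$ as acting on functions of one \emph{slot} per user in $I$. Apply Lemma \ref{Lem:Double} repeatedly, $s_0$ times for each user, where $s_0$ is chosen below. In a step belonging to user $l$, take $\mathcal H_1$ to consist of all current slots of user $l$. After $r=s_0|I|$ steps we obtain a positive contraction $B_{i,z}$, acting on functions of the slots $(l,\omega)$ with $l\in I$ and $\omega\in\{0,1\}^r$.

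Call a choice $(\omega_l:l\in I)$ of one slot per user an \emph{edge} if, at each step, all users other than the owner of that step have the same bit. A \emph{$z$-move} replaces the letters $v_I$ on an edge by $v'_I$, where $(v_I,z)$ and $(v'_I,z)$ are confusable.

Fixed vectors of $B_{i,z}$ are invariant under $z$-moves. This follows by induction from Lemma \ref{Lem:Double}(i). The statement about the fixed vector itself covers the edges whose new bits all agree. The statement about its image under $\Sigma$ covers those in which the owner's new bit differs from the rest.

Call $(l,\omega)$ \emph{special} if $\omega$ is zero at all steps not belonging to $l$. Each user has $2^{s_0}$ special slots, and \emph{every} choice of one special slot per user is an edge.

\subsection{Changing a single letter}
\begin{lemma}
\label{Lem:Moves}
Distinguish one special slot of user $j$. If $s_0$ is large enough, there is an assignment $\xi$ of letters to all other slots such that, whenever $a,a'\in\V_j$ are equivalent given $J$, a sequence of moves takes $(a,\xi)$ to $(a',\xi)$. Different moves may use different values of $z$.
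\end{lemma}
\begin{IEEEproof}
Work first with an unlimited supply of special slots. Say that two fillings of the same slots are \emph{connected} if, after we adjoin the same finite reservoir of filled slots to both, moves take one to the other. Reservoirs can be combined, so this is an equivalence relation.

Call $x,x'\in\V_l$ neighbors if they are the $l$th entries of a confusable pair $v,v'$. Then the fillings $(x,x')$ and $(x',x)$ of two slots are connected. Indeed, take the other entries of $v_I$ as the reservoir. Apply $v\to v'$ using the first slot, and then $v'\to v$ using the second. This exchanges the two letters and restores the reservoir.

If $x$ can be exchanged with $y$, and $y$ with $x'$, then $x$ can be exchanged with $x'$ through
\[
(x,x',y)\to(y,x',x)\to(x',y,x)\to(x',x,y).
\]
So letters in one component of the neighbor graph can be permuted freely.

Let $a,a'$ satisfy (\ref{Eq:Relation}). Moves take $(a,v^1_I,\ldots,v^s_I)$ to $(a,v'^{\,1}_I,\ldots,v'^{\,s}_I)$. By (\ref{Eq:Relation}), the latter has, for each user, the same multiset of letters as $(a',v^1_I,\ldots,v^s_I)$. In every slot but the first, these two fillings have letters in the same component. By counting, this holds in the first slot too. They therefore differ by permutations within components, and $a$ is connected to $a'$.

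Finally, combine the reservoirs for the finitely many pairs $a,a'$. Choose $s_0$ large enough to hold them, and fill the remaining slots arbitrarily.
\end{IEEEproof}

\subsection{A bound by noise stability}
Put $\tilde B_{i,z}=(\Id+B_{i,z})/2$, and let $\bar B_i$ be the average of $\tilde B_{i,z}$ over $z$ distributed as $S_{J,i}$. A fixed vector of $\bar B_i$ is fixed by every $B_{i,z}$. By Lemma \ref{Lem:Moves}, it is annihilated by the orthogonal projection $(\Id-\Pi_i)\otimes1_\xi$. Here $\Pi_i$ acts on the distinguished slot, and $1_\xi$ multiplies by the indicator that the other slots equal $\xi$. Only finitely many different operators $\bar B_i$ occur, so their spectral gaps are at least some $\delta_0\in(0,1]$. Thus
\begin{equation}
\label{Eq:Gap}
0\preceq\bar B_i\preceq\Id-\delta_0\,(\Id-\Pi_i)\otimes1_\xi .
\end{equation}

Assume for now that $|g_l|\leq1$ for all $l\in I$. Put $x=\bigotimes_{l\in I}g_l$, $X=x^{\otimes2^r}$ and $\kappa=8^{-r}$. Let $\nu$ be the sub-probability law on sequences $z^n$ that has density $\prod_{l\in J}g_l$. By Cauchy--Schwarz,
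\[
|\Lambda_h(g_1,\ldots,g_K)|\leq\sum_{z^n}\nu(z^n)\Big\langle x,\bigotimes_iA_{i,z_i}\,x\Big\rangle^{1/2}.
\]
The construction in Lemma \ref{Lem:Double} commutes with tensor products over time. Part (ii) of that lemma and Jensen's inequality give
\[
|\Lambda_h|^{2/\kappa}\leq\sum_{z^n}\nu(z^n)\Big\langle X,\bigotimes_iB_{i,z_i}X\Big\rangle\leq2^{Kw}\Big\langle X,\bigotimes_i\bar B_i\,X\Big\rangle .
\]
For the second inequality, note that $z^n$ is obtained from $S_J^n$ by changes at no more than $Kw$ times, and that $B_{i,z}\preceq\tilde B_{i,z}\preceq2\tilde B_{i,z'}$ for all $z,z'$.

Now apply (\ref{Eq:Gap}). Write $X=g_j\otimes U$, where $g_j$ occupies the distinguished slot and $|U|\leq1$. For fixed contents $\xi_1,\ldots,\xi_n$ of the other slots, the resulting operator on the distinguished slot is the positive operator $\bigotimes_i\big(\Id-\delta_01\{\xi_i=\xi\}(\Id-\Pi_i)\big)$. We may therefore bound $U^2$ by $1$ and average over the independent $\xi_i$. Each equals $\xi$ with probability bounded below by a positive constant. Hence, for a constant $\delta>0$,
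\begin{equation}
\label{Eq:Stab}
|\Lambda_h(g_1,\ldots,g_K)|\leq2^{Kw}\ip{g_j}{N_\delta g_j}^{\kappa/2}.
\end{equation}

\subsection{Exponential decay}
Keep $|g_l|\leq1$ for $l\in I\setminus\{j\}$, and write $\Lambda_h=\ip\Phi{g_j}$, where $|\Phi|\leq1$. By homogeneity, (\ref{Eq:Stab}) gives
\[
|\ip\Phi g|\leq2^{Kw}\|g\|_\infty^{1-\kappa}\ip g{N_\delta g}^{\kappa/2}\quad\text{for every }g .
\]
Take $g=(\Id-N_{1/d})^m\Phi$ with $m=\lfloor\theta d\rfloor$, where the constant $\theta>0$ satisfies $2(2\theta/\delta)^\kappa\leq\frac14$. Then $\|g\|_\infty\leq2^m$. On degree $t$ this operator multiplies by $\mu_t=(1-(1-1/d)^t)^m$, and $0\leq\mu_t\leq(t/d)^m$. Therefore
\[
\ip g{N_\delta g}^{1/2}\leq\max_{t\geq0}\,(t/d)^me^{-\delta t/2}\leq(2\theta/\delta)^m ,
\]
and so $\ip\Phi g\leq2^{Kw}4^{-m}$. For $t>d$ we have $\mu_t\geq2^{-m}$, so that $\ip\Phi g\geq2^{-m}\|\Phi^{>d}\|_2^2$. We conclude that
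\[
\|\Phi^{>d}\|_2^2\leq2^{Kw-m}.
\]

Finally, suppose only that $\|g_l\|_2\leq1$ for $l\in I$. For $l\in I\setminus\{j\}$, replace $g_l$ by $g_l1\{|g_l|\leq M\}$. This changes it by at most $1/M$ in $L^1$. Hence
\[
|\Lambda_h(g_1,\ldots,g_j^{>d},\ldots,g_K)|\leq K/M+M^K2^{(Kw-m)/2}.
\]
The choice $M=2^{m/(4K)}$ and homogeneity complete the proof.\hfill$\blacksquare$

\section{An $L^p$ Bound for a User Who Is Not Exposed}
\label{App:Factor}
We prove Lemma \ref{Lem:Factor}. The linear map $h\mapsto T_\epsilon^{-1}\E[h(Y^n)|S_j^n]$ is a tensor product over time. By Fubini's theorem, a tensor product of $L^p$ contractions is an $L^p$ contraction. So it suffices to treat $n=1$.

Normalize $\max h=\max|h|=1$, and let $a=\max h-\min h$. Put $g=\E[h(Y)|S_j]$ and $\epsilon'=\epsilon/(1-\epsilon)\leq1$, so that $u=g+\epsilon'(g-\E g)$. Let $\phi(x)=|x|^p$. Since $\phi(x)-\eta x^2/2$ is convex on $[-1,1]$,
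\[
\E\phi(h)-\E\phi(g)\geq\frac\eta2\,\E\Var(h(Y)|S_j)\geq c\eta a^2 .
\]
The last step holds because user $j$ is not exposed, so the quadratic form $\E\Var(h(Y)|S_j)$ vanishes only on constants.

On the other hand, convexity gives
\[
\E\phi(u)-\E\phi(g)\leq\epsilon'\operatorname{Cov}(\phi'(u),g)\leq C\epsilon a^2 .
\]
Indeed, if $a\leq\frac14$, then $u$ has oscillation at most $2a$ and lies in $[\frac12,\frac54]$, where $\phi'$ is Lipschitz uniformly in $\eta$. If $a>\frac14$, it is enough that $|u|\leq3$ and $|g|\leq1$. For small $c_0$, the two displays give $\E\phi(u)\leq\E\phi(h)$.\hfill$\blacksquare$

\section{An Upper Bound on $\|N_\epsilon f\|_2$}
\label{App:Max}
We prove Lemma \ref{Lem:Max}. Put $\lambda=\tau/(q-1)$. For one coordinate, let $\pi(v)$ be the probability of the cell containing $v$, and put $\beta(v)=1/\pi(v)-1$. Then $0\leq\beta\leq1/\alpha$ and $\E\beta(S)=q-1$. For $g\geq0$, write $F=N_\epsilon g$ and define
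\[
(\mathsf Mg)(s)^2=\max_v\frac{\lambda^{1\{v\neq s\}}F(v)^2}{1+\lambda\beta(v)} .
\]
We claim that
\begin{equation}
\label{Eq:Max}
\|\mathsf Mg\|_2^2\leq(1+C\lambda^2/\epsilon)\|g\|_2^2 .
\end{equation}

Let $v_*$ maximize $F^2/(1+\lambda\beta)$, and write $\pi_*=\pi(v_*)$ and $\beta_*=\beta(v_*)$. If $s$ lies in the cell of $v_*$, then $F(s)\geq\alpha\epsilon F(v_*)\geq\sqrt\lambda\,F(v_*)$, so the maximum defining $\mathsf Mg(s)$ is attained at $v=s$. For all other $s$,
\[
(\mathsf Mg)(s)^2\leq F(s)^2+\frac{\lambda F(v_*)^2}{1+\lambda\beta_*}.
\]
The operator $N_\epsilon$ contracts the second moment on each cell. Let $\mu^2$ and $\varsigma^2$ be the conditional second moment and variance of $g$ on the cell of $v_*$. The conditional second moment of $F$ there is at most $\mu^2-\epsilon\varsigma^2$. Since $1-\pi_*=\pi_*\beta_*$,
\[
\|\mathsf Mg\|_2^2\leq\|g\|_2^2-\pi_*\mu^2+\pi_*\,\frac{\mu^2-\epsilon\varsigma^2+\lambda\beta_*F(v_*)^2}{1+\lambda\beta_*}.
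\]
Now $F(v_*)\leq\mu+\varsigma/\sqrt\alpha$ and $\varsigma\leq\mu$, so $F(v_*)^2\leq\mu^2+C\mu\varsigma$. Together with $-\epsilon\varsigma^2+C\lambda\mu\varsigma\leq C'\lambda^2\mu^2/\epsilon$, this proves (\ref{Eq:Max}).

For $n$ coordinates, let $\mathsf M^{(n)}$ be the composition of the coordinate operators. By Fubini's theorem it satisfies (\ref{Eq:Max}) with the $n$th power of the constant. Each coordinate operator is monotone. Choosing $v_i$ in the $i$th maximum therefore gives, whenever $v$ is within distance $\tau n$ of $s$,
\[
N_\epsilon g(v)\leq\lambda^{-\tau n/2}\exp\Big\{\frac\lambda2\sum_i\beta_i(v_i)\Big\}\,\mathsf M^{(n)}g(s).
\]

Let $\G_1=\{s:\sum_i\beta_i(s_i)\leq n(q-1+\tau)\}$. Its probability tends to one by Chebyshev's inequality. For $s\in\G_1$ and $v=e(s)$ we have $\sum_i\beta_i(v_i)\leq n(q-1+C\tau)$. Averaging over $s\in\G_1$ gives
\[
\ip f{N_\epsilon g}\leq\exp\Big\{\frac n2\Big(\tau\log\frac{q-1}\tau+\tau+\frac{C\tau^2}\epsilon\Big)\Big\}\|g\|_2 .
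\]
Take $g=N_\epsilon f$, and use $\psi_q(\tau)\geq\tau\log\frac{q-1}\tau+\tau-\tau^2$.\hfill$\blacksquare$

\section{A Bound on Negative Moments}
\label{App:Neg}
We prove Lemma \ref{Lem:Neg}. By continuity we may assume $u>0$.

First let $n=1$. Normalize $\max u=1$ and write $\min u=1-a$. Each row of the kernel of $T_\delta$ gives every letter probability at least $\alpha\delta$, so under it $u$ has variance at least $\alpha\delta a^2/2$. On $(0,1]$ the function $x^p$ has second derivative at least $\eta$ and first derivative at most $2$. Hence
\begin{equation}
\label{Eq:Jensen}
\hat u\geq T_\delta u+\eta\alpha\delta a^2/8 .
\end{equation}

Fix $v$, and let $Z=\hat u(s)$ with $s$ drawn from $k_\tau(\cdot|v)$. Then $\max\{\alpha\delta,1-a\}\leq Z\leq1$ and $\Var Z\leq\tau a^2$. By Taylor's theorem,
\[
\E Z^{-k}\leq(\E Z)^{-k}+\tfrac12k(k+1)(\alpha\delta)^{-k-2}\tau a^2 .
\]
The function $x^{-1/k}$ is decreasing and $(1/k)$-Lipschitz on $[1,\infty)$. Therefore
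\[
(\E Z^{-k})^{-1/k}\geq\E Z-k(\alpha\delta)^{-k-2}\tau a^2\geq T_\tau T_\delta u(v),
\]
by (\ref{Eq:Jensen}) and the hypothesis on $\tau$.

For general $n$, let $\mathsf P_iF=(T_\delta F^p)^{1/p}$ and $\mathsf Q_iF=(T_\tau F^{-k})^{-1/k}$, with the noise applied in coordinate $i$ only. These operators are monotone, so the one-letter inequality gives
\[
T_\tau T_\delta u\leq\mathsf Q_1\mathsf P_1\cdots\mathsf Q_n\mathsf P_nu .
\]
For $i\neq i'$ we have $\mathsf P_i\mathsf Q_{i'}F\leq\mathsf Q_{i'}\mathsf P_iF$. After raising both sides to the power $p$, this is Jensen's inequality for the concave power mean of exponent $-k/p$. Moving every $\mathsf P_i$ to the right, we obtain
\[
T_\tau T_\delta u\leq\mathsf Q_1\cdots\mathsf Q_n\mathsf P_1\cdots\mathsf P_nu=(T_\tau\hat u^{-k})^{-1/k}.
\]
This completes the proof.\hfill$\blacksquare$

\end{document}
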